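# How Many Rounds Does Redundancy Save? Minimax Rates for Non-convex Distributed SGD up to Full Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing each data chunk on several workers can reduce the communication needed for distributed training. Haddadpour et al. (2019) analyzed this idea for non-convex losses. Their bound assumes bounded gradient correlation and contains a residual error. We remove both and determine the optimal number of communication rounds. Suppose that $p$ workers each store $q=\gamma p$ of $p$ chunks and take $\tau$ local steps per round. For $L$-smooth chunk losses with initial gap $\Delta$ and exact gradients, reaching squared gradient norm $\epsilon$ takes

$$\Theta\left(1+\frac{L\Delta}{\epsilon}\left[\frac1\tau+\frac{1-\gamma}{\log 2q}+\sqrt{\frac{1-\gamma}{p}}\right]\right)$$

rounds, for every $1\le q\le p$. For $\gamma\ge 1/2$ we also determine the optimal rate at every noise level. The upper bound in that range comes from a new method, which draws its samples first and then hands the model to a worker that stores them. The lower bound holds for all fixed placements and all randomized first-order algorithms, with messages of any size.

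## 1. Introduction

Stochastic gradient descent (SGD) minimizes a loss $F$ through the updates

$$x^{(t+1)}=x^{(t)}-\eta\tilde g^{(t)},\tag{1}$$

where $\tilde g^{(t)}$ estimates $\nabla F(x^{(t)})$. When the data is spread over workers, forming this estimate costs a round of communication. Even without noise, the synchronous method needs order $L\Delta/\epsilon$ rounds in the worst case. Local updates avoid some synchronization, but they follow the gradient of the local data.

Haddadpour et al. (2019) proposed RI-SGD, in which each worker stores a fraction $\gamma$ of the data and the models are averaged every $\tau$ steps. They assume that inner products between chunk gradients are at most $\beta$ in absolute value. Their main theorem contains the term $\frac{p^2}{2}(3\gamma^2-4\gamma+3-\frac1p)\beta$, which becomes $2p^2(1-\gamma)\beta$ under a further condition. It also requires $\eta L\tau=O(1)$. Its optimization term after $R$ rounds is therefore at least of order $L\Delta/R$, whatever the redundancy.

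This paper asks how many rounds a given storage budget can save. Our contributions are as follows.

- In Section 3 we introduce Relay-SGD for $\gamma\ge1/2$. Up to constants, it divides the best previously available redundancy term, $(1-\gamma)L\Delta/\epsilon$, by $\min\{\log 2q,\sqrt{p-q}\}$. For $\gamma<1/2$ we obtain a factor $\log 2q$ from RI-SGD with control variates on an expander placement.
- In Section 4 we prove matching lower bounds. The rate is determined up to universal constants for every $q$ with exact gradients, and for every noise level when $\gamma\ge1/2$.
- We show that the placement matters. For fixed $\gamma<1$, cyclic replication saves only a constant factor, whereas the best placement saves a factor of order $\log p$.

## 2. Related work

Local SGD converges without a residual error under bounded gradients or bounded heterogeneity (Yu et al., 2019; Koloskova et al., 2020). SCAFFOLD (Karimireddy et al., 2020) removes the heterogeneity assumption. Li et al. (2024) study how shuffling data improves the parameters in such bounds. For general non-convex losses, these guarantees all retain a term of order $L\Delta/\epsilon$ in the number of rounds.

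The strongest earlier guarantees for our setting come from Hessian similarity. If each worker's loss differs from $F$ by a $\delta$-smooth function, then $O(1+(L/\tau+\delta)\Delta/\epsilon)$ rounds suffice with exact gradients (Patel et al., 2022). Tovmasyan et al. (2026) obtain such a rate for a variant of SCAFFOLD and also treat noise. Storing $q$ chunks gives $\delta\le2(1-\gamma)L$, and hence

$$O\left(1+\frac{L\Delta}{\epsilon}\left[\frac1\tau+1-\gamma\right]\right)\tag{2}$$

rounds. Luo et al. (2025) need only averaged similarity, but their bound contains the weak convexity constant, which can equal $L$. Lower bounds under similarity do not settle our question, because their instances need not arise from shared chunks. Lee et al. (2015) give upper and lower bounds with extra stored data for strongly convex problems.

We use several existing ideas. Expander placements appear in gradient coding (Raviv et al., 2018). Running a serial method on one worker at a time, with data sampled in advance, is due to Lee et al. (2015). Our gradient estimator is recursive (Nguyen et al., 2017), with the nested or binary-tree structure of Zhou et al. (2018) and Asi et al. (2021). Our lower bounds use gated chains and random rotations (Carmon et al., 2020) in the intermittent communication model (Woodworth et al., 2018). Placing noise at the frontier of a chain is due to Arjevani et al. (2023). The instance in Appendix B.4 adapts the dense weak hiding of Peng et al. (2026). The new ingredients are the covering argument behind Relay-SGD and the chain in Appendix B.2.

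## 3. Relay-SGD and Corrected RI-SGD

We consider

$$\min_x F(x)=\frac1p\sum_{i=1}^p f_i(x),\tag{3}$$

where $f_i$ is the loss on chunk $i$. A *placement* gives worker $j$ a set $S_j\subseteq[p]$ with $j\in S_j$ and $|S_j|\le q$. We call worker $i$ the owner of chunk $i$, and write $\gamma=q/p$ and $m=p-q$. For a multiset $J$, let $f_J$ be the mean of $f_i$ over $i\in J$.

In a *local step*, a worker chooses a point and makes up to $q$ simultaneous stochastic gradient calls there on stored chunks, with repetition allowed. This is the cost of one RI-SGD step. In a *round*, each worker takes up to $\tau$ local steps, after which the workers may exchange any information. They may share random bits.

Both of our placements use the following consequence of a theorem of Marcus et al. (2018).

**Lemma 3.1.** *For all integers $n,s\ge1$ there are multisets $J(1),\dots,J(n)$ of size $s$ in $[n]$, with $a\in J(a)$, that have the following property. If $a$ is uniform in $[n]$ and $u_1,\dots,u_n$ are vectors with mean $\bar u$, then their mean $u_{J(a)}$ over $J(a)$ satisfies*

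$$\mathbb E\,u_{J(a)}=\bar u,\qquad \mathbb E\|u_{J(a)}-\bar u\|^2\le\frac4s\max_i\|u_i\|^2 .$$

We call such a family an *$s$-sampler*.

**High redundancy.** Let $\gamma\ge1/2$ and fix a set $B$ of $2m$ chunks. Every worker stores all chunks outside $B$, which leaves room for $m$ chunks of $B$. Write $F=F_0+F_B$, where $F_B=\frac1p\sum_{i\in B}f_i$.

An epoch has $K=2^\ell$ stages, where

$$K\le K_{\max}:=\max\left\{1,\ \min\left\{\tfrac1{10}\log_2p,\ \tfrac14\sqrt m\right\}\right\}.$$

The *level* of $k\in\{1,\dots,K-1\}$ is the largest $l$ such that $2^l$ divides $k$, and we put $k^-=k-2^l$. For each $0\le l<\ell$, fix an $s_l$-sampler on $B$ with

$$s_l=4^l\min\{l+1,\ell-l\}^2 .$$

An *itinerary* is a sequence $J_1,\dots,J_{K-1}$, where each $J_k$ is drawn independently and uniformly from the sampler of its level. It is *covered* if one worker stores all of its chunks.

**Lemma 3.2.** *There is a placement in which every worker stores $[p]\setminus B$ and a random itinerary is covered with probability at least $1-1/K$.*

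**Algorithm 1: Relay-SGD** (step size $\eta$, stage length $\tau_0$, $E$ epochs)

*Offline phase.* Install the placement of Lemma 3.2.

*Online phase.* Draw $E$ independent itineraries. Charge $14$ for each covered itinerary and $14+2K$ for each other one. Redraw all of them until the total charge is at most $32E$. Then, starting from the origin, run one epoch per itinerary as follows.

1. Let $x_0$ be the current point. For each $i\in B$, the owner averages $q\tau_0$ stochastic gradients of $f_i$ at $x_0$. Let $g_0$ be $1/p$ times the sum of these averages.
2. For $k=0,\dots,K-1$:
   - If $k\ge1$ has level $l$, set
   $$g_k=g_{k^-}+2(1-\gamma)\big(\hat\nabla f_{J_k}(x_k)-\hat\nabla f_{J_k}(x_{k^-})\big).$$
   Each of the two estimates uses $(l+1)^2\tau_0$ local steps, with $\lfloor q/s_l\rfloor$ calls per element of $J_k$ in each step.
   - Starting from $x_k$, take $\tau_0$ steps $y\leftarrow y-\eta(\tilde\nabla F_0(y)+g_k)$, with one call per chunk outside $B$ in each step. Call the result $x_{k+1}$.
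3. Broadcast $x_K$.

If the itinerary is covered, a covering worker performs step 2 alone. Otherwise worker 1 takes the SGD steps, and the calls on each $J_k$ are made by the owners.

*Output.* A uniformly random one of the $T=EK\tau_0$ points at which an SGD step was taken.

**Low redundancy.** Let $J(1),\dots,J(p)$ be a $q$-sampler on $[p]$, and put $F_j=f_{J(j)}$.

**Algorithm 2: Corrected RI-SGD** (step size $\eta$, $E$ epochs)

*Offline phase.* Worker $j$ stores the chunks in $J(j)$.

*Online phase.* Starting from $x=0$, repeat the following two rounds $E$ times.

1. Worker $j$ averages $\tau$ stochastic gradients of $F_j$ at $x$ to obtain $c_j$. The workers compute the mean $\bar c$.
2. Starting from $x$, worker $j$ takes $\tau$ steps $x_j\leftarrow x_j-\eta(\tilde\nabla F_j(x_j)-c_j+\bar c)$. The mean of the endpoints becomes the new $x$.

*Output.* The mean of the local models before a uniformly random one of the $T=E\tau$ updates.

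**Comparison.** Algorithm 2 is SCAFFOLD with fresh control variates, and we contribute only its analysis on this placement for $\eta L\tau\gg1$. Algorithm 1 works differently. A given worker covers an itinerary with probability $2^{-O(K)}$, so $p$ workers suffice for order $\log p$ stages. The accurate samples are the hardest to cover, and the binary tree makes them rare.

## 4. Convergence Analysis

We state the assumptions and results here and give the proofs in the appendices. The letters $c$ and $C$ denote positive universal constants.

### 4.1. Assumptions

**Assumption 1** (Smoothness and initial gap). *Each $f_i$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.*

**Assumption 2** (Noise). *A call on chunk $i$ at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Its law depends only on $i$ and $x$.*

We impose no bound on gradient correlation or heterogeneity. In two respects these assumptions are stronger than those of Haddadpour et al. (2019). They state smoothness for $F$ only, and they allow an additional variance term $C_1\|\nabla f_i\|^2$. When gradients are bounded, that term can be absorbed into $\sigma^2$.

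An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ on every instance obeying these assumptions, in every dimension. Let $R^*$ be the least $R\ge1$ for which some placement admits an $\epsilon$-accurate $R$-round algorithm. The placement is fixed first, and the guarantee must then hold for all losses.

### 4.2. Main results

Define the noise ratio $\omega=\sigma^2/(q\tau\epsilon)$ and

$$\mathcal R=1+\frac{L\Delta}{\epsilon}\left[\frac1\tau+\frac{1-\gamma}{\log2q}+\sqrt{\frac{1-\gamma}{p}}+\min\{1,\omega\}+\frac\omega p\right].\tag{4}$$

**Theorem 4.1.** *There is a universal $c_0>0$ such that the following holds for all $1\le q\le p$, $\tau\ge1$, $\sigma\ge0$ and $0<\epsilon\le c_0L\Delta$.*

1. *$R^*\ge c\mathcal R$.*
2. *If $\gamma\ge1/2$, then $R^*\le C\mathcal R$.*
3. *If $\gamma<1/2$, then $R^*\le C\mathcal R+\dfrac{CL\Delta}{\epsilon\log(2+1/\omega)}$, where the last term is zero when $\sigma=0$.*

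*In particular, $R^*=\Theta(\mathcal R)$ whenever $\gamma\ge1/2$, or $\omega\le q^{-1/2}$, or $\omega\ge1$.*

**Remark 1.** Take exact gradients, large $\tau$ and small $\epsilon$. If each worker stores half of the data, the optimal saving over synchronous gradient descent is $\Theta(\log p)$, whereas (2) gives a constant. If each worker lacks only $m$ chunks, with $1\le m\le p/2$, the optimal saving is $\Theta(\frac pm\min\{\log p,\sqrt m\})$, whereas (2) gives $p/m$.

The upper bounds follow from the next two theorems, together with mini-batch SGD when the noise is large.

**Theorem 4.2.** *Let $\gamma\ge1/2$, $K\le K_{\max}$, $K\tau_0\le\tau$, $\eta L\le1/2$ and $24(1-\gamma)\eta L\tau_0\le1$. Relay-SGD uses at most $32E$ rounds, and*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4\Delta}{\eta T}+14\eta L\frac{\sigma^2}{q}+128(1-\gamma)^2\frac{\sigma^2}{q\tau_0}.\tag{5}$$

**Theorem 4.3.** *Put $h=\eta L\tau$. If $\eta L\le1/2$ and $32h^4e^{2h}\le q$, then corrected RI-SGD uses $2E$ rounds, and*

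$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\eta T}+\eta L\frac{\sigma^2}{pq}+12e^{2h}\eta^2L^2\tau\frac{\sigma^2}{q}.\tag{6}$$

**Remark 2.** For $h=O(1)$, the terms of (6) have the form of the first three terms in the RI-SGD bound, and the residual is absent. In addition, $h$ may now be as large as $c\log 2q$.

### 4.3. A placement-aware lower bound

**Theorem 4.4.** *Suppose that each $S_j$ is contained in one of $n$ sets $W_1,\dots,W_n\subset[p]$, each of size at most $(1-\vartheta)p$, where $\vartheta>0$. Even with exact gradients, every $\epsilon$-accurate algorithm on this placement that uses $R\ge1$ rounds satisfies*

$$R\ge c\,\frac{\vartheta}{\log2n}\cdot\frac{L\Delta}{\epsilon}.$$

The hard instance attaches a marker coordinate to each $W_k$. Progress along a chain drags this marker away from zero, and only chunks outside $W_k$ pull it back. A worker whose data lies in $W_k$ cannot separate the direction of progress from the direction of its marker. The weight of the marker doubles at each layer, and after $O(\log 2n)$ layers it closes a gate.

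**Remark 3.** The experiments of Haddadpour et al. (2019) replicate chunks cyclically. In that placement, any $\lceil m/2\rceil$ consecutive workers together store at most $p-m/2$ chunks. Theorem 4.4 thus applies with $\vartheta=(1-\gamma)/2$ and $n\le\lceil2/(1-\gamma)\rceil$. For fixed $\gamma<1$, no algorithm on this placement saves more than a constant factor in the worst case.

## 5. Conclusion

We have determined how many rounds redundancy saves for every storage budget with exact gradients, and for every noise level when each worker stores at least half of the data. The gain over (2) is at most logarithmic, and the lower bounds show that no larger gain is possible. We have not optimized the constants, and Relay-SGD in its present form needs very large $p$ to use more than one stage.

Two questions remain open. When $\gamma<1/2$ and $q^{-1/2}<\omega<1$, our bounds can differ by a factor of order at most $\log 2q$. Also, Theorem 4.4 does not cover a random placement drawn independently of the losses, with the error averaged over that draw.

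## Appendix A. Upper bounds

Write $\theta=1-\gamma$ and $\bar\sigma^2=\sigma^2/q$.

### A.1. The placements

*Proof of Lemma 3.1.* For $s\le4$, take $s$ copies of $a$ as $J(a)$. For larger $s$, Theorem 1.1 of Marcus et al. (2018) gives $n\times n$ permutation matrices $P_1,\dots,P_s$ whose sum has operator norm at most $2\sqrt{s-1}$ on the orthogonal complement of the all-ones vector. After multiplying by $P_1^{-1}$, we may assume that $P_1=I$. Let row $a$ of the sum give the multiplicities in $J(a)$. The column sums give unbiasedness, and the norm bound gives the variance bound. ∎

*Proof of Lemma 3.2.* If $K=1$, the itinerary is empty and each worker stores $[p]\setminus B$ and its own chunk. Suppose that $K\ge2$, so that $m\ge16K^2$ and $p\ge2^{10K}$. There are $K_l=2^{\ell-l-1}$ indices of level $l$, and

$$\sum_ls_lK_l\le\frac{K^2}{2}\sum_{a\ge1}a^22^{-a}=3K^2 .$$

In particular $s_l\le q$. Put $r_l=K_l+\lceil m2^{-l-2}/s_l\rceil$. Independently for each worker and level, choose a uniformly random set of $r_l$ of the $2m$ sampler indices, and store the corresponding multisets. Including its own chunk, a worker stores at most

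$$1+\sum_ls_lr_l\le1+6K^2+\frac m2\le m$$

chunks of $B$. The same inequality shows that $r_l\le 2m$, so the choice is possible.

Fix an itinerary. Since $s_l\le16^l$, a given worker has chosen all of its level-$l$ indices with probability at least

$$\left(\frac{r_l-K_l}{2m}\right)^{K_l}\ge2^{-(5l+3)K_l}.$$

As $\sum_l(5l+3)K_l\le8K$, the worker covers the itinerary with probability at least $2^{-8K}$. The probability that no worker covers it is at most $\exp(-p2^{-8K})\le1/K$. Averaging over itineraries shows that some placement has the required property. ∎

### A.2. A descent lemma

**Lemma A.1.** *Let $y_0=0$ and $y_{t+1}=y_t-\eta(d_t+\xi_t)$, with $\eta L\le1/2$. Suppose that $d_t$ is determined by the past, that $\xi_t$ has conditional mean zero, and that $\mathbb E\|\xi_t\|^2\le v$. If*

$$\sum_{t<T}\mathbb E\|d_t-\nabla F(y_t)\|^2\le\frac12\sum_{t<T}\mathbb E\|d_t\|^2+Tb,$$

*then $\frac1T\sum_{t<T}\mathbb E\|\nabla F(y_t)\|^2\le\frac{2\Delta}{\eta T}+\eta Lv+b$.*

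*Proof.* Smoothness gives

$$\mathbb EF(y_{t+1})\le\mathbb EF(y_t)-\frac\eta2\mathbb E\Big[\|\nabla F(y_t)\|^2+(1-\eta L)\|d_t\|^2-\|d_t-\nabla F(y_t)\|^2\Big]+\frac{\eta^2Lv}{2}.$$

Sum over $t$. ∎

### A.3. Proof of Theorem 4.2

**Rounds.** Step 1 takes one round. Step 2 takes at most

$$K\tau_0+2\tau_0\sum_lK_l(l+1)^2\le13K\tau_0\le13\tau$$

sequential local steps. A covered epoch therefore takes at most $14$ rounds. In an uncovered epoch, communicating before and after each update of $g_k$ adds at most $2K$ rounds. Thus the charges in Algorithm 1 bound the number of rounds.

By Lemma 3.2, the expected charge of an itinerary is at most $16$. By Markov's inequality, a draw of $E$ itineraries is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expectation of a nonnegative variable. It therefore suffices to prove (5), with its right-hand side halved, for independent itineraries without redrawing.

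By Assumption 2, the law of the iterates does not depend on which worker makes a call. We may thus regard each $J_k$ as drawn at the moment it is used.

**Estimator error.** Fix an epoch and put $\delta=2\theta L\le L$. The function $F_B$ is $\delta$-smooth. Let $e_k=g_k-\nabla F_B(x_k)$. Then $e_0$ has conditional mean zero, and $\mathbb E\|e_0\|^2\le4\theta^2\bar\sigma^2/\tau_0$.

For $k$ of level $l$, apply Lemma 3.1 to $u_i=2\theta(\nabla f_i(x_k)-\nabla f_i(x_{k^-}))$, $i\in B$. Each local step spent on $J_k$ makes at least $q/2$ calls. Hence $e_k-e_{k^-}$ has conditional mean zero, and

$$\mathbb E\|e_k-e_{k^-}\|^2\le\frac{4\delta^2}{s_l}\mathbb E\|x_k-x_{k^-}\|^2+\frac{16\theta^2\bar\sigma^2}{(l+1)^2\tau_0}.\tag{7}$$

For an iterate $y_t$ of stage $k$, put $d_t=\nabla F_0(y_t)+g_k$. The noise in this step has variance at most $\bar\sigma^2$. Every iterate $y$ of the stage, including $x_{k+1}$, therefore satisfies

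$$\mathbb E\|y-x_k\|^2\le D_k:=2\eta^2\tau_0\Big(\sum_{t\in\text{stage }k}\mathbb E\|d_t\|^2+\bar\sigma^2\Big).$$

It follows that $\mathbb E\|x_k-x_{k^-}\|^2\le2^l\sum_{k^-\le a<k}D_a$.

The vector $e_0$ and the increments in (7) are orthogonal in $L^2$. The increment at $k$ occurs in exactly the $2^l$ errors $e_k,\dots,e_{k+2^l-1}$, and each error contains at most one increment of each level. The intervals $[k^-,k)$ of a given level are disjoint. Since $\sum_l4^l/s_l\le4$, we obtain

$$\sum_{k<K}\mathbb E\|e_k\|^2\le16\delta^2\sum_{k<K}D_k+\frac{32K\theta^2\bar\sigma^2}{\tau_0}.$$

**Descent.** In stage $k$ we have $d_t-\nabla F(y_t)=e_k+\nabla F_B(x_k)-\nabla F_B(y_t)$. Summing over the epoch and using $\eta\delta\tau_0\le1/12$ gives

$$\begin{aligned}\sum_t\mathbb E\|d_t-\nabla F(y_t)\|^2&\le34\delta^2\tau_0\sum_kD_k+64K\theta^2\bar\sigma^2\\&=68(\eta\delta\tau_0)^2\Big(\sum_t\mathbb E\|d_t\|^2+K\bar\sigma^2\Big)+64K\theta^2\bar\sigma^2\\&\le\frac12\sum_t\mathbb E\|d_t\|^2+K\tau_0\Big(6\eta L\bar\sigma^2+\frac{64\theta^2\bar\sigma^2}{\tau_0}\Big).\end{aligned}$$

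Sum over the epochs and apply Lemma A.1 with $v=\bar\sigma^2$. ∎

### A.4. Proof of Theorem 4.3

Fix an epoch starting at $x$. Let $y_t$ be the mean of the local models $x_j^t$, and put $d_t=\frac1p\sum_j\nabla F_j(x_j^t)$. The corrections have mean zero across workers. Thus $y_t$ obeys the recursion of Lemma A.1 with $v=\bar\sigma^2/p$. Define

$$A_t^2=\frac1p\sum_j\mathbb E\|x_j^t-y_t\|^2,\qquad D^2=2\eta^2\tau\Big(\sum_{t<\tau}\mathbb E\|d_t\|^2+\bar\sigma^2\Big).$$

Then $\mathbb E\|y_t-x\|^2\le D^2$ and $\mathbb E\|d_t-\nabla F(y_t)\|^2\le L^2A_t^2$.

The deviation $x_j^t-y_t$ is $-\eta$ times the following sum, centered across workers:

$$\sum_{s<t}\Big([\nabla F_j(x_j^s)-\nabla F_j(y_s)]+[\nabla F_j(y_s)-\nabla F_j(x)]+\xi_j^s-\xi_j^c\Big).$$

Here $\xi_j^s$ and $\xi_j^c$ are the errors in the stochastic gradient and in $c_j$. We bound each part in root mean square over the workers and the randomness. Centering does not increase this norm.

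The first bracket has norm at most $LA_s$. The points $y_s$ and $x$ are common to all workers, so Lemma 3.1 bounds the centered second bracket by $2LD/\sqrt q$. The accumulated noise has norm at most $2\sqrt\tau\bar\sigma$. Therefore

$$A_t\le\eta L\sum_{s<t}A_s+\frac{2hD}{\sqrt q}+2\eta\sqrt\tau\bar\sigma,$$

and induction gives $A_t\le e^h(2hD/\sqrt q+2\eta\sqrt\tau\bar\sigma)$ for $t\le\tau$. The condition $32h^4e^{2h}\le q$ implies $4h^2\le q$. Hence

$$\begin{aligned}\sum_{t<\tau}L^2A_t^2&\le\frac{16h^4e^{2h}}q\Big(\sum_t\mathbb E\|d_t\|^2+\bar\sigma^2\Big)+8h^2e^{2h}\bar\sigma^2\\&\le\frac12\sum_t\mathbb E\|d_t\|^2+12h^2e^{2h}\bar\sigma^2.\end{aligned}$$

Sum over the epochs and apply Lemma A.1. ∎

### A.5. Proof of Theorem 4.1, parts 2 and 3

In mini-batch SGD, each worker spends all $q\tau$ calls of a round on its own chunk. The resulting gradient estimate has variance at most $\omega\epsilon/p$. By Lemma A.1, $O((1+\omega/p)L\Delta/\epsilon)$ rounds suffice. This proves both parts when $\omega\ge1/128$, so assume that $\omega<1/128$.

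For $\gamma\ge1/2$, take a small constant $c_1$ and set

$$\eta=\frac1L\min\Big\{\frac1{12},\frac{c_1\epsilon}{\bar\sigma^2}\Big\},\qquad\tau_0=\min\Big\{\tau,\Big\lfloor\frac1{24\theta\eta L}\Big\rfloor\Big\},$$

where division by zero gives $\infty$. Then $\tau_0\ge1$ and $1/\tau_0\le1/\tau+48\theta\eta L$. The last two terms of (5) sum to at most $Cc_1\epsilon+32\omega\epsilon\le\epsilon/2$.

Let $K$ be the largest power of two not exceeding $\min\{K_{\max},\tau/\tau_0\}$. It suffices to take

$$E=\Big\lceil\frac{8\Delta}{\epsilon\eta K\tau_0}\Big\rceil\le1+\frac{CL\Delta}\epsilon\Big(\frac1{\eta L\tau}+\frac\theta{K_{\max}}\Big).$$

This is at most $C\mathcal R$, because $1/(\eta L\tau)\le C(1/\tau+\omega)$ and $\theta/K_{\max}\le C(\theta/\log2q+\sqrt{\theta/p})$.

For $\gamma<1/2$, take $h=c_2\min\{\tau,\log2q,\log(2+1/\omega)\}$. For a small constant $c_2$, the conditions of Theorem 4.3 hold, and its noise terms sum to at most $\omega\epsilon(h+12h^2e^{2h})\le\epsilon/2$. Thus $\lceil4L\Delta/(h\epsilon)\rceil$ epochs suffice. ∎

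## Appendix B. Lower bounds

Throughout this appendix, $\alpha=2^{-7}$. The function $\Psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

### B.1. Reduction to invariant subspaces

Let $\mathcal Z_1,\dots,\mathcal Z_N$ be Euclidean spaces of dimension $D$, called *layers*. Let $U_t:\mathcal Z_t\to\mathbb R^d$ be linear isometries. For a universal constant $r\ge1$, fix a smooth function $\phi$ with $0\le\phi'\le1$, such that $\phi(s)=s$ on $[0,r]$ and $\phi$ is constant on $[2r,\infty)$. The map $\rho(x)=\phi(\|x\|)x/\|x\|$ satisfies $\|\rho\|\le2r$ and $\|D\rho\|\le1$, and its second derivative is bounded independently of $d$.

Our instances have the form

$$f_i(x)=\tfrac12\|x\|^2+h_i(z),\qquad x=(x_1,\dots,x_N),\quad z_t=U_t^\top\rho(x_t).\tag{8}$$

A call on chunk $i$ returns $(x_t+D\rho(x_t)U_t\zeta_t)_{t\le N}$. The *reply* $\zeta$ is an unbiased estimate of $\nabla h_i(z)$, computed from $i$, $z$ and a fresh seed.

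Index calls by their round, worker, step and position within the step. A call *precedes* another if it belongs to an earlier round, or to an earlier step of the same worker. We treat the output as a final query, preceded by all calls.

**Lemma B.1.** *Fix a placement and $R$. Suppose that the following hold for all $d\ge D$ and all isometries, for some fixed $\kappa\in(0,1/4)$.*

- *(P1) Each $f_i$ is $L_0$-smooth, $F(0)-\inf F\le CN$, and replies have variance at most $\alpha\sigma^2/(2\epsilon)$.*
- *(P2) If $\|\nabla F(x)\|^2\le\alpha$, then $\|z_N\|\ge1/2$.*
- *(P3) With probability at least $3/4$ over the seeds, each query $a$ can be assigned a subspace $V^a=\bigoplus_tV_t^a$, depending only on $a$ and the seeds, with two properties. The output has $V_N^{\rm out}=\{0\}$. If $a'$ precedes $a$, then the reply to $a'$ lies in $V^a$ for every stored chunk and every point whose image $z$ is within distance $\kappa$ of $V^{a'}$.*

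*If an $\epsilon$-accurate $R$-round algorithm exists on this placement, then $NL_0\ge cL\Delta/\epsilon$.*

*Proof.* Draw the $U_t$ independently and uniformly. Fix the algorithm's random bits, and fix seeds for which (P3) holds. Let $Q=pq\tau R+1$.

For a query $a$, consider the modified run in which the reply to every call preceding $a$ is projected onto $V^a$. Fix $t$, and condition on the other isometries and on the restriction of $U_t$ to $V_t^a$. The modified run then accesses $U_t$ only through the vectors $U_t^\top\rho(x_t)$ at its queries.

Apply Gram–Schmidt to the successive vectors $\rho(x_t)$, after removing their components in $U_tV_t^a$. This yields orthonormal vectors $e_1,e_2,\dots$, which we pad to a list of length $Q$. Each $e_s$ is determined by $U_t^\top e_1,\dots,U_t^\top e_{s-1}$.

Given these values, the law of $U_t$ is invariant under the orthogonal maps that fix $U_tV_t^a$ and $e_1,\dots,e_{s-1}$ pointwise. Indeed, such maps preserve both the uniform law and the observations. These maps act transitively on the unit sphere of a subspace that contains $e_s$ and has dimension at least $d-D-Q$. Since $\|U_t\|_F^2=D$, we get $\mathbb E\|U_t^\top e_s\|^2\le D/(d-D-Q)$. By Cauchy–Schwarz, query $a$ of the modified run satisfies

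$$\mathbb E\operatorname{dist}(z_t,V_t^a)^2\le\frac{4r^2QD}{d-D-Q}.$$

Take $d$ large. By Markov's inequality and a union bound, with probability at least $3/4$ every query $a$ is within distance $\kappa$ of $V^a$ in its own modified run. On this event, induction along the precedence order and (P3) show that no projection changes a reply. The same distance bounds therefore hold in the true run. By (P2), every algorithm has $\|\nabla F(\hat x)\|^2>\alpha$ with probability at least $9/16$.

Now put $\lambda^2=2\epsilon/\alpha$ and replace $f_i(x)$ by $\frac{\lambda^2L_0}{L}f_i\big(\frac{Lx}{\lambda L_0}\big)$. The new losses are $L$-smooth, their noise variance is at most $\sigma^2$, and their initial gap is at most $CNL_0\epsilon/L$. For some choice of the isometries, $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon$. If the algorithm is $\epsilon$-accurate, the gap must exceed $\Delta$. ∎

### B.2. The marker chain

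Divide the layers into consecutive blocks of length $M$. Layer $t$ has coordinates $z_t=(v_t,y_{t,1},\dots,y_{t,n})$ and norm

$$\|z_t\|^2=v_t^2+\mu_t\sum_ky_{t,k}^2 .$$

The weight $\mu_t$ equals $4\alpha/n$ in the first layer of each block and doubles at each subsequent layer of that block. In this norm, the $y_{t,k}$-component of a gradient is $\mu_t^{-1}\partial/\partial y_{t,k}$.

Fix three more smooth nondecreasing functions with bounded first and second derivatives:

- $\chi(y)=y$ on $[-6,6]$, and $|\chi|\le7$;
- $\Phi\ge0$, with $\Phi'=4$ on $[-4,4]$ and $\Phi'=0$ outside $[-5,5]$;
- $\varphi(y)=\int_0^y\Psi(2s)\,ds$, so that $\varphi=0$ on $(-\infty,1/8]$ and $\varphi'=1$ on $[1/4,\infty)$.

Let $s_{t,k}=1$ if $t$ is the first layer of a block, and $s_{t,k}=\Psi(y_{t-1,k})$ otherwise. Define

$$\nu_t=\mu_t\sum_k\Psi(y_{t,k}),\qquad a_t=v_t+\mu_t\sum_k\Psi(y_{t,k})\chi(y_{t,k}),\qquad b_t=v_t+\mu_t\sum_ks_{t,k}\chi(y_{t,k}).$$

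The gates and links are

$$G_0=1,\qquad G_t=\Big(1-\Psi\big(\tfrac{\nu_t}{4\alpha}\big)\Big)\Psi\big(\tfrac{a_t}4\big),\qquad H_t=G_{t-1}\Phi(b_t).$$

For weights $w=(w_{t,k})\ge0$ and a constant $\Lambda$ chosen below, put

$$h^w(z)=-\sum_tH_t+\Lambda\sum_{t,k}\mu_tw_{t,k}\varphi(y_{t,k}).\tag{9}$$

Since $28\alpha<1/4$, we have $|b_t-v_t|\le1/4$ in the first layer of every block. We also have

$$\nu_t\le2\alpha\ \Longrightarrow\ |a_t-v_t|\le\tfrac14\ \text{ and }\ |b_{t+1}-v_{t+1}|\le\tfrac14,\tag{10}$$

and consequently, for $t\ge1$,

$$G_t\ne0\ \Longrightarrow\ \nu_t<2\alpha\ \text{ and }\ v_t>\tfrac34.\tag{11}$$

Each gate is nonnegative, so a link has zero gradient wherever its gate vanishes.

**Lemma B.2.** *There are universal choices of $\Lambda$ and $r$ with the following property. Let $h_i=h^{w^i}$, where $0\le w^i_{t,k}\le W$ and $\frac1p\sum_iw^i_{t,k}=1$. Then the losses (8) are $CW$-smooth, $F(0)-\inf F\le CN$, and (P2) holds.*

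*Proof.* We first bound the derivatives of $H_t$. It vanishes near any point with $\nu_{t-1}>2\alpha$, so for $t>1$ assume that $\nu_{t-1}\le2\alpha$.

Since $\Psi\ge0$ has a bounded second derivative, $\Psi'^2\le C\Psi$. Consider $\nu_{t-1}$ and $a_{t-1}-v_{t-1}$, and also $b_t-v_t$ when $t$ is not the first layer of a block. Each has the form $\mu\sum_k\psi(y_{t-1,k},y_{t,k})$, where

$$\|\nabla^2\psi\|\le C,\qquad\|\nabla\psi\|^2\le C\Psi(y_{t-1,k}),$$

and $\mu$ is within a factor of two of the weight of every variable on which $\psi$ depends. In the weighted norm, each of these functions has Hessian at most $C$ and squared gradient at most $C\nu_{t-1}\le C$. In the first layer of a block, the bound $C$ holds for both derivatives of $b_t-v_t$ because $n\mu_t=4\alpha$.

Hence $H_t$ and its first two derivatives are bounded by universal constants. Each layer occurs in at most two links. Thus $H=\sum_tH_t$ has a bounded Hessian, and for a universal $C_0$,

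$$\|\nabla_{z_t}H\|\le C_0,\qquad|\partial H/\partial y_{t,k}|\le C_0\mu_t .$$

Set $\Lambda=r=C_0+1$. The second sum in (9) has Hessian at most $CW$, and its gradient in layer $t$ is at most $CW\|z_t\|\le CW$. The chain rule now shows that $f_i$ is $CW$-smooth. Also $F(0)\le0$ and $F\ge-N\sup\Phi$.

To prove (P2), note that $F$ corresponds to $w\equiv1$, and suppose that $\|\nabla F(x)\|^2\le\alpha$. If $\|x_t\|>r$, then the derivative of $F$ in the direction $x_t/\|x_t\|$ is at least $r-C_0=1$, because $y\varphi'(y)\ge0$. This is impossible. Hence $\|x_t\|\le r$ for all $t$, and projecting the gradient by the maps $U_t^\top$ gives

$$\|z+\nabla h^1(z)\|^2\le\alpha .$$

If $y_{t,k}>1/4$, the corresponding component of this vector exceeds $\Lambda-C_0=1$. Therefore $\nu_t\le\mu_t|\{k:y_{t,k}>1/4\}|\le\alpha$ for every $t$.

Suppose that $G_{t-1}=1$. The link $H_{t+1}$ is nondecreasing in $v_t$, so the $v_t$-component is at most $v_t-\Phi'(b_t)$. If $v_t\le-1$, this is at most $-1$. If $-1<v_t<3$, then $|b_t|\le4$, and it is again at most $-1$. Both cases are impossible. Thus $v_t\ge3$, so $a_t\ge2$ and $G_t=1$. By induction, $v_N\ge3$. ∎

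For a block number $e$ and a set $I\subseteq[n]$, define the subspace $V(e,I)$ as follows. Layers before block $e$ are unrestricted, layers after it are zero, and layers in it satisfy $y_{t,k}=v_t$ for all $k\in I$. Put $\kappa=\sqrt{\mu_1}/20$.

**Lemma B.3.** *Suppose that $|I|\mu_M\ge2\alpha$, and that $w_{t,k}=0$ for all $k\in I$ and all $t$ in block $e$. If $\operatorname{dist}(z,V(e,I))\le\kappa$, then $\nabla h^w(z)\in V(e,I)$.*

*Proof.* Every coordinate of $z$ is within $1/20$ of the corresponding coordinate of its projection onto $V(e,I)$. In layers after block $e$, the gates and the terms $\varphi(y_{t,k})$ therefore vanish near $z$. In block $e$ we have $|y_{t,k}-v_t|\le1/10$ for $k\in I$. By (11),

$$G_t\ne0\ \Longrightarrow\ y_{t,k}>\tfrac12\quad\text{for all }k\in I.\tag{12}$$

If the last gate of block $e$ were nonzero, (12) would give $\nu_t\ge|I|\mu_M\ge2\alpha$, contradicting (11). So that gate is zero, and the gradient vanishes in all later blocks.

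It remains to show that $\partial h^w/\partial y_{t,k}=\mu_t\,\partial h^w/\partial v_t$ for $t$ in block $e$ and $k\in I$. Since $w_{t,k}=0$, only $H_t$ and $H_{t+1}$ contribute.

The link $H_t$ depends on layer $t$ only through $b_t$, and it contributes only if $G_{t-1}\ne0$ and $\Phi'(b_t)\ne0$. In that case $s_{t,k}=1$, by definition or by (12). Also $|y_{t,k}|\le5+\frac14+\frac1{10}<6$. Hence $\partial b_t/\partial y_{t,k}=\mu_t$, while $\partial b_t/\partial v_t=1$.

The link $H_{t+1}$ contributes only if $G_t\ne0$. By (12), $\Psi(y_{t,k})$ then equals $1$ near $z$. So this link depends on $(v_t,y_{t,k})$ only through $\Psi(a_t/4)$. Where $\Psi'(a_t/4)\ne0$, we have $1<a_t<2$, and (10) gives $|y_{t,k}|<6$. Hence $\partial a_t/\partial y_{t,k}=\mu_t$, while $\partial a_t/\partial v_t=1$. ∎

### B.3. Three applications of the chain

**Redundancy: proof of Theorem 4.4.** Take $M=1+\lceil\log_2n\rceil$, so that $\mu_M\ge4\alpha$, and take $N=M(R+1)$. Use exact gradients and the weights

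$$w^i_{t,k}=\frac{p}{p-|W_k|}\mathbf 1\{i\notin W_k\}.$$

These have mean $1$ over $i$ and are at most $1/\vartheta$. For each worker $j$, choose $k(j)$ with $S_j\subseteq W_{k(j)}$. Assign $V(e,\{k(j)\})$ to its calls in round $e$, and assign the first $R$ blocks to the output. Lemmas B.2 and B.3 verify (P1)–(P3). Lemma B.1 gives $M(R+1)/\vartheta\ge cL\Delta/\epsilon$. ∎

We now apply the theorem to an arbitrary placement. If $p/2<q<p$, take $W_j=S_j$, so that $n=p\le2q$ and $\vartheta=1-\gamma$. If $q\le p/2$, divide the workers into $n\le4q$ groups of size at most $\lfloor p/(2q)\rfloor$. Take the union of the stored sets in each group, with $\vartheta=1/2$. In both cases,

$$R^*\ge c\,\frac{1-\gamma}{\log2q}\cdot\frac{L\Delta}\epsilon.\tag{13}$$

**Local steps.** Take $n=M=1$, $w\equiv1$ and $N=\tau R+1$, with exact gradients. Number the local steps $1,\dots,\tau R$. Assign the first $s-1$ layers to the calls in step $s$, and the first $\tau R$ layers to the output. Within distance $\kappa$ of the first $s-1$ layers, the gates and the $\varphi$ terms of all layers $t\ge s$ vanish locally. The gradient then lies in the first $s$ layers. Lemma B.1 gives

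$$R^*\ge c\,\frac{L\Delta}{\tau\epsilon}.\tag{14}$$

**Noise.** Let $P=\lfloor\sigma^2/(32\Lambda^2\epsilon)\rfloor$. If $P=0$, then $\omega\le C/\tau$, and (14) already covers the noise terms of (4). Assume that $P\ge1$.

Take $M=1$ and $h_i=h^1$ for all $i$. The seed of a call consists of $n$ independent Bernoulli variables $\xi_k$ with mean $1/(4P)$. Let $t^*$ be the last layer in which some $y_{t,k}$ exceeds $1/8$. The reply is $\nabla h^w(z)$, with $w_{t^*,k}=4P\xi_k$ and all other weights equal to $1$. If there is no such layer, the reply is exact. The reply is unbiased, and its variance is at most

$$4P\Lambda^2n\mu_1=16\alpha\Lambda^2P\le\frac{\alpha\sigma^2}{2\epsilon}.$$

Cut each worker's calls in each round into $\lceil q\tau/P\rceil$ consecutive segments of at most $P$ calls. Number each worker's segments consecutively across rounds, and take $N=R\lceil q\tau/P\rceil+1$.

For a segment, let $I$ be the set of $k$ such that $\xi_k=0$ in all its calls. Each $k$ belongs to $I$ independently with probability at least $3/4$. The number of segments does not depend on $n$. So for large $n$, with probability at least $3/4$, every segment has $|I|\ge n/2$, and hence $|I|\mu_1\ge2\alpha$.

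Assign $V(e,I)$ to the calls of a segment with number $e$, and assign the first $N-1$ layers to the output. Within distance $\kappa$ of $V(e,I)$, no layer after $e$ can be $t^*$. If $t^*=e$, then $w_{e,k}=0$ for $k\in I$. Otherwise $\varphi'(y_{e,k})=0$ for all $k$, and setting these weights to zero does not change the reply. In both cases Lemma B.3 places the reply in $V(e,I)$. A preceding call belongs either to the same segment or to a segment with a smaller number, so (P3) holds. Lemma B.1 yields $R\lceil q\tau/P\rceil+1\ge cL\Delta/\epsilon$.

We may instead list all $pq\tau R$ calls in one order compatible with precedence, and cut that list into segments of at most $P$ calls. The same argument then gives $\lceil pq\tau R/P\rceil+1\ge cL\Delta/\epsilon$, which recovers the sample bound of Arjevani et al. (2023). For small enough $c_0$, the two inequalities give

$$R^*\ge c\,\frac{L\Delta}\epsilon\Big(\min\{1,\omega\}+\frac\omega p\Big).\tag{15}$$

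### B.4. Few missing chunks

Let $m\ge1$, and enlarge each $S_j$ to size $q$. We use the form of chain in Peng et al. (2026), with an encoding that hides the next direction from any $p-m$ chunks.

Take $r=1$, $N=R+1$ and exact gradients. Layer $t$ is $z_t=(v_t,u_t)\in\mathbb R\times\mathbb R^p$, with the standard norm. Let $\mathbf e_i$ be the standard basis of $\mathbb R^p$, and put

$$A=\frac{16p}{\sqrt m},\qquad g_i=\big(1,\,A(\mathbf e_i-\mathbf 1/p)\big),\qquad h_i(z)=-\sum_t\Psi(v_{t-1})\big(2+\langle g_i,z_t\rangle\big),$$

with $v_0=1$. Since $\|z_t\|\le2$, each $f_i$ is $CA$-smooth. The mean of the $g_i$ is $(1,0)$, so

$$F(x)=\tfrac12\|x\|^2-\sum_t\Psi(v_{t-1})(2+v_t).$$

The initial gap is at most $4N$, which proves (P1).

For (P2), suppose that $\|\nabla F(x)\|\le1/4$ and $v_{t-1}\ge1/2$. Then

$$\nabla_{x_t}F=x_t-a\,D\rho(x_t)\mathbf u,\qquad\mathbf u=U_t(1,0),$$

for some $a\ge1$. If $\|x_t\|\le1$, this gives $v_t\ge3/4$.

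Otherwise, let $\psi\in[0,\pi]$ be the angle between $x_t$ and $\mathbf u$. The radial component of the gradient is $\|x_t\|-a\phi'(\|x_t\|)\cos\psi$. It is at most $1/4$, which forces $\cos\psi>0$ and $\|x_t\|<2$. The orthogonal component has norm $a\phi(\|x_t\|)\sin\psi/\|x_t\|\ge\frac12\sin\psi$, so $\sin\psi\le1/2$. Hence $v_t=\phi(\|x_t\|)\cos\psi\ge3/4$. By induction, $v_N\ge3/4$. Since $\alpha<1/16$, this proves (P2).

For the calls of worker $j$ in round $e$, use the subspace in which layers before $e$ are unrestricted, layers after $e$ are zero, and layer $e$ lies in $\operatorname{span}\{g_i:i\in S_j\}$. Assign the first $R$ layers to the output. Every $g_i$ with $i\in S_j$ is orthogonal to $(1,\frac p{Am}\mathbf 1_{[p]\setminus S_j})$. Every $(v,u)$ in their span therefore satisfies $|v|\le\|u\|/16$.

At a query within distance $\kappa=1/16$ of this subspace, we thus have $v_t<1/4$ for all $t\ge e$. The reply is then a multiple of $g_i$ in layer $e$ and is zero in later layers. This proves (P3), and Lemma B.1 gives

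$$R^*\ge c\,\frac{\sqrt m}{p}\cdot\frac{L\Delta}\epsilon=c\sqrt{\frac{1-\gamma}p}\cdot\frac{L\Delta}\epsilon.\tag{16}$$

When $m=0$, the bounds (13) and (16) are trivial. Combining (13)–(16) with $R^*\ge1$ proves part 1 of Theorem 4.1. ∎
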